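# A Short Proof of the Endpoint Estimates for Test Supermartingale Confidence Intervals in Bernoulli Trials

Claude

*Autonomous unpublished manuscript*

**Abstract.** Confidence intervals built from test supermartingales stay valid under any stopping rule, at the price of extra width. Wills, Knill, Coakley and Zhang measured this price for Bernoulli trials by locating the endpoints of three intervals: the Chernoff-Hoeffding interval, a test supermartingale interval and the exact interval. We prove their theorem from one quadratic estimate of the Kullback-Leibler divergence. The estimate locates the first two endpoints directly. After rearrangement it also bounds the ratio of a transformed beta density to the normal density, which locates the third. Beyond calculus, the proof needs only Stirling's formula. The resulting bounds have explicit constants and hold at arbitrarily small significance levels. We also correct the stated formula for the test supermartingale's endpoint.

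## I. Introduction

Tests of local realism and protocols for certified randomness call for very small $p$-values, and these must remain valid when the decision to stop depends on the data. Test supermartingales provide such $p$-values. They go back to Ville [2], are reviewed in Ref. [3], and were applied to Bell tests in Ref. [4] as the PBR method.

Wills, Knill, Coakley and Zhang [1] compared a PBR test for Bernoulli trials with the Chernoff-Hoeffding test and the exact test. Their main result, Thm. 4 of Ref. [1], gives the three confidence lower bounds with errors that are uniform over a wide range of levels. Its proof starts from McKay's approximation of the binomial tail [5]. It then expands the divergence to third order in each of its two arguments, converts between two standard deviations, and propagates the errors through the normal quantile function. A fixed-point iteration estimates that function.

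We know of no other published proof. The shortest alternative we can assemble from the literature uses the inequalities of Alfers and Dinges [6], as proved by Zubkov and Serov [7]. That proof writes the binomial tail as a beta integral and compares it with a normal tail at the signed root of the divergence. It shows by two rounds of differentiation that the ratio of the integrands is monotone, and finishes with a sign-change argument and a reflection. To reach the endpoint theorem, one must still compare the roots for neighboring success counts, and compare the root with the normalized distance to the endpoint. Related results include expansions of the exact endpoint at a fixed level [8] and closed-form bounds on it [9].

We keep the integral and the change of variable from Refs. [6, 7]. Our observation is that the last comparison above, which the Chernoff-Hoeffding test needs anyway, already bounds the ratio of the integrands on both sides. The other steps can therefore be dropped. Our lower bound on the tail is slightly weaker than that of Ref. [7], but the loss does not affect the theorem. What remains is two short lemmas, with no Taylor expansion and no imported approximation of the binomial tail. The restriction $|\log a|\le cn$ on the level $a$ in Ref. [1] also disappears.

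One formula has to be corrected. The PBR expression in Thm. 4 of Ref. [1] loses a factor of two under the square root, and its remainder omits a logarithm. Both slips occur in the passage from Thm. 13 in that paper's appendix. We prove the corrected expression, show that both changes are necessary, and recover the explicit endpoint bounds of that appendix.

Sect. II fixes notation and Sect. III introduces the tests. Sect. IV recovers the comparison of $p$-values from Ref. [1], and Sect. V proves the main theorem. The two comparisons are independent, and their supporting lemmas are in the Appendix. The complete proof of the main theorem consists of Sects. II, III and V together with Lems. 6 and 7. We conclude in Sect. VI.

## II. Basic Concepts

We consider $n$ Bernoulli trials with $k$ successes, where $0<k<n$. Write $t=k/n$ for the empirical success probability, and set

$$
\delta=\frac1{\sqrt{nt(1-t)}},\qquad \hat\sigma=\sqrt{\frac{t(1-t)}{n}}=t(1-t)\delta .
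$$

Note that $\delta^2=1/k+1/(n-k)\le2$.

The null hypothesis is that the success probability is at most $\varphi$. Given $p$-values $P(t|\varphi)$ and a level $0<a<1$, the confidence set is $\{\varphi:P(t|\varphi)\ge a\}$. Its infimum $\varphi_a(t;P)$ is the *endpoint*, and

$$
\gamma_a(t;P)=\frac{t-\varphi_a(t;P)}{\hat\sigma}
$$

is the *endpoint deviation*. Throughout, $\alpha=|\log a|$.

The Kullback-Leibler divergence is

$$
\mathrm{KL}(t|\varphi)=t\log\frac t\varphi+(1-t)\log\frac{1-t}{1-\varphi}=\int_\varphi^t\frac{t-u}{u(1-u)}\,du. \tag{1}
$$

Let $f$ be the standard normal density, $Q(x)=\int_x^\infty f(s)\,ds$ its tail, and $q=-\log Q$. Integrating $-(f(s)/s)'=(1+s^{-2})f(s)$ over $[x,\infty)$ gives the classical bounds [10]

$$
Q(x)\le f(x)/x\le(1+x^{-2})\,Q(x)\qquad(x>0). \tag{2}
$$

We use Stirling's formula in the form given by Robbins [11]: for $m\ge1$,

$$
m!=\sqrt{2\pi m}\,(m/e)^me^{r_m},\qquad \frac1{12m+1}<r_m<\frac1{12m}. \tag{3}
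$$

## III. Bernoulli Hypothesis Tests

Let $b(\varphi)=\binom nk\varphi^k(1-\varphi)^{n-k}$ and $\Delta=\log\big((n+1)b(t)\big)$. For $0<\varphi\le t$, the exact, Chernoff-Hoeffding and PBR $p$-values of Ref. [1] are

$$
\begin{aligned}
P_{\mathrm X}(t|\varphi)&=\sum_{i=k}^n\binom ni\varphi^i(1-\varphi)^{n-i},\\
P_{\mathrm{CH}}(t|\varphi)&=b(\varphi)/b(t)=e^{-n\mathrm{KL}(t|\varphi)},\\
P_{\mathrm{PBR}}(t|\varphi)&=(n+1)\,b(\varphi)=e^{\Delta}P_{\mathrm{CH}}(t|\varphi).
\end{aligned} \tag{4}
$$

For $\varphi>t$ the first formula still applies, and the other two $p$-values keep their values at $\varphi=t$.

The derivative of the sum telescopes to

$$
\frac{dP_{\mathrm X}}{d\varphi}=\frac{nt}{\varphi}\,b(\varphi). \tag{5}
$$

With $\epsilon=r_k+r_{n-k}-r_n$, Eq. 3 gives

$$
b(t)=\frac{\delta e^{-\epsilon}}{\sqrt{2\pi}},\qquad 0<\epsilon<\frac{\delta^2}{12}\le\frac16, \tag{6}
$$

and hence

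$$
\Delta=\tfrac12\log n-\tfrac12\log(2\pi t(1-t))+\log(1+1/n)-\epsilon. \tag{7}
$$

The ordering of the tests is standard. For $\varphi\le t$, the likelihood ratio $(\varphi/t)^i((1-\varphi)/(1-t))^{n-i}$ is non-increasing in $i$ and equals $P_{\mathrm{CH}}$ at $i=k$. Summing it over $i\ge k$ against the binomial distribution with parameter $t$ gives $P_{\mathrm X}\le P_{\mathrm{CH}}$ [12]. Next, the beta integral shows that

$$
\frac1{(n+1)b(\varphi)}=\int_0^1\frac{b(u)}{b(\varphi)}\,du .
$$

This mixture of likelihood ratios is the test martingale behind $P_{\mathrm{PBR}}$. At $\varphi=t$ the integrand is at most $1$, so $\Delta\ge0$. Together with Eqs. 1 and 5, these remarks prove the properties we need.

**Theorem 1.** *The $p$-values satisfy $P_{\mathrm X}\le P_{\mathrm{CH}}\le P_{\mathrm{PBR}}$. Each is continuous and non-decreasing in $\varphi$, is strictly increasing on $(0,t]$, and tends to $0$ as $\varphi\to0$.*

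## IV. Comparison of $p$-Values

The next statement is Thm. 2 of Ref. [1] with explicit remainders.

**Theorem 2.** *For $0<\varphi<t$,*

$$
\begin{aligned}
-\log P_{\mathrm{PBR}}&=-\log P_{\mathrm{CH}}-\tfrac12\log(n+1)+\tfrac12\log(2\pi t(1-t))+R_1,\\
-\log P_{\mathrm X}&=-\log P_{\mathrm{CH}}+\tfrac12\log n-\log\left(\sqrt{\frac{t}{2\pi(1-t)}}\,\frac{1-\varphi}{t-\varphi}\right)+R_2,
\end{aligned}
$$

*where*

$$
-\frac1{2n}\le R_1\le\frac{\delta^2}{12},\qquad 0\le R_2\le\frac{\delta^2}{12}+\frac{\varphi(1-t)}{n(t-\varphi)^2}.
$$

*In particular, both remainders are $O(1/n)$ for fixed $t$ and $\varphi$.*

*Proof.* The first identity restates Eq. 7. For the second, take logarithms in Lem. 5 of the Appendix, and substitute $b(\varphi)=b(t)P_{\mathrm{CH}}$ and Eq. 6. ∎

The gaps are too small to affect the limiting distribution, which gives Thm. 3 of Ref. [1].

**Theorem 3.** *Let the trials be i.i.d. with success probability $\theta$, where $0<\varphi<\theta<1$, and let $\hat\Theta$ be the empirical success probability. For each of the three tests,*

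$$
\sqrt n\left(-\frac{\log P(\hat\Theta|\varphi)}n-\mathrm{KL}(\theta|\varphi)\right)\xrightarrow{D}N\left(0,\ \theta(1-\theta)\log^2\frac{\theta(1-\varphi)}{(1-\theta)\varphi}\right).
$$

*Proof.* With probability tending to $1$, $\hat\Theta$ lies in a fixed compact neighborhood of $\theta$ inside $(\varphi,1)$. There Thm. 2 gives $-\log P=n\mathrm{KL}(\hat\Theta|\varphi)+O(\log n)$ uniformly. Now apply the central limit theorem and the delta method, using $\partial_\theta\mathrm{KL}(\theta|\varphi)=\log\frac{\theta(1-\varphi)}{(1-\theta)\varphi}$. ∎

## V. Comparison of Confidence Intervals

We measure the distance from $t$ down to $\varphi\le t$ in two ways:

$$
\gamma=\frac{t-\varphi}{\hat\sigma},\qquad z=\sqrt{2n\,\mathrm{KL}(t|\varphi)}. \tag{8}
$$

The theorem concerns $\gamma$, whereas the $p$-values are simplest in terms of $z$. Lem. 6 shows that $|\gamma-z|\le\delta z^2$. Lem. 7 shows that $P_{\mathrm X}\ge e^{-\epsilon}Q(z)$, and that $P_{\mathrm X}=Q(x)$ with $x\ge0$ implies $|x-z|\le\delta$.

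**Theorem 4.** *For every $n$, $k$ and $a$ as in Sect. II,*

$$
\begin{aligned}
\big|\gamma_a(t;P_{\mathrm{CH}})-\sqrt{2\alpha}\big|&\le2\alpha\,\delta,\\
\big|\gamma_a(t;P_{\mathrm{PBR}})-\sqrt{2(\alpha+\Delta)}\big|&\le2(\alpha+\Delta)\,\delta,\\
\big|\gamma_a(t;P_{\mathrm X})-q^{-1}(\alpha)\big|&\le(2\alpha+1)\,\delta\qquad\text{if }\alpha\ge1.
\end{aligned} \tag{9}
$$

*Consequently, for fixed $t$ and uniformly in $\alpha\ge1$,*

$$
\begin{aligned}
\gamma_a(t;P_{\mathrm{CH}})&=\sqrt{2\alpha}+O(\alpha/\sqrt n),\\
\gamma_a(t;P_{\mathrm{PBR}})&=\sqrt{2\alpha+\log n-\log(2\pi t(1-t))}+O\big((\alpha+\log n)/\sqrt n\big),\\
\gamma_a(t;P_{\mathrm X})&=q^{-1}(\alpha)+O(\alpha/\sqrt n).
\end{aligned} \tag{10}
$$

*For sufficiently large $\alpha$,*

$$
\gamma_a(t;P_{\mathrm X})=\sqrt{2\alpha-\log(2\pi)-\log(2\alpha-\log(2\pi))}+O\!\left(\frac{\log\alpha}{\alpha^{3/2}}\right)+O\!\left(\frac{\alpha}{\sqrt n}\right). \tag{11}
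$$

*Proof.* At $\varphi=t$ we have $P_{\mathrm{PBR}}\ge P_{\mathrm{CH}}=1$, and Lem. 7 gives $P_{\mathrm X}\ge e^{-1/6}/2>e^{-1}$. By Thm. 1, each endpoint in Eq. 9 is therefore the unique solution of $P=a$ in $(0,t)$.

For the Chernoff-Hoeffding test this equation reads $z^2=2\alpha$. For the PBR test it reads $z^2=2(\alpha+\Delta)$. For the exact test it implies $|z-q^{-1}(\alpha)|\le\delta$ by Lem. 7, and also $z^2\le2\alpha$ because $a=P_{\mathrm X}\le P_{\mathrm{CH}}=e^{-z^2/2}$. In each case, $|\gamma-z|\le\delta z^2$ gives Eq. 9.

Eq. 10 follows by substituting Eq. 7. The $O(1/n)$ term can be moved out of the square root because both radicands are at least $2$.

For Eq. 11, put $x=q^{-1}(\alpha)$ and $A=2\alpha-\log(2\pi)$. As $\alpha\to\infty$ we have $x\to\infty$, and Eq. 2 gives

$$
A=x^2+\log x^2+O(x^{-2}).
$$

Thus $x^2\sim A$, so $x^2=A+O(\log A)$ and $\log x^2=\log A+O(\log A/A)$. Substituting back gives $x^2-(A-\log A)=O(\log A/A)$. Division by $x+\sqrt{A-\log A}$, which is of order $\sqrt\alpha$, completes the proof. ∎

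The statements for $P_{\mathrm{CH}}$ and $P_{\mathrm X}$ in Eqs. 10 and 11 are those of Ref. [1], without the hypothesis $\alpha\le cn$. For the PBR test, write $L=\log n-\log(2\pi t(1-t))$. Eq. 22 of Ref. [1] has the leading term $\sqrt{2\alpha+L/2}$, where we have $\sqrt{2\alpha+L}$. At fixed $\alpha$ the two differ by an unbounded amount, so the former cannot hold. The remainder $O(\alpha/\sqrt n)$ stated there is valid when $\alpha\ge\log n$ or $t=1/2$, but fails at fixed $\alpha$ for every other $t$ (App. C).

## VI. Conclusion

All three tests place their endpoints by a condition on the root divergence $z$. Its value is $\sqrt{2\alpha}$ for the Chernoff-Hoeffding test, $\sqrt{2(\alpha+\Delta)}$ for the PBR test, and within $\delta$ of the normal quantile for the exact test. One inequality both establishes the last fact and converts $z$ to the endpoint deviation. For this test supermartingale, at fixed $t$ and $a$, the squared endpoint deviation exceeds that of either other test by $\log n+O(1)$.

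## VII. Appendix

### A. Log-$p$-Value Approximations

The following variant of Bahadur's bound [13] is needed only in Sect. IV. Its left inequality is the familiar geometric-series bound, and Ref. [14] gives refinements. The proof imitates that of Eq. 2. Ref. [15] applies the same comparison of derivatives to beta distributions.

**Lemma 5.** *For $0<\varphi<t$, let*

$$
U=b(\varphi)\frac{t(1-\varphi)}{t-\varphi},\qquad \eta=\frac{\varphi(1-t)}{n(t-\varphi)^2}.
$$

*Then $P_{\mathrm X}\le U\le(1+\eta)P_{\mathrm X}$.*

*Proof.* Since $b'/b=n(t-\varphi)/(\varphi(1-\varphi))$, Eq. 5 gives

$$
\frac{dU}{d\varphi}=\frac{nt}\varphi\,b+\frac{t(1-t)}{(t-\varphi)^2}\,b=(1+\eta)\frac{dP_{\mathrm X}}{d\varphi}.
$$

Both $U$ and $P_{\mathrm X}$ vanish at $\varphi=0$, and $\eta$ is non-negative and increasing in $\varphi$. Integrate from $0$ to $\varphi$. ∎

### B. Confidence Interval Endpoints

Here $\gamma$ and $z$ are as in Eq. 8. Quadratic bounds on the divergence such as Eq. 12 below are well known (Ref. [15] records a finer lower bound). The second conclusion of the lemma is what lets us reuse them for the exact test.

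**Lemma 6.** *For $0<\varphi<t$,*

$$
|\gamma-z|\le\delta z^2\qquad\text{and}\qquad 1\le\frac z\gamma+t\delta z\le1+\delta z .
$$

*Proof.* In the integral of Eq. 1 we have $\varphi(1-t)\le u(1-u)\le t(1-\varphi)$. Since $2n\int_\varphi^t(t-u)\,du=t(1-t)\gamma^2$ and $t-\varphi=t(1-t)\delta\gamma$, this gives

$$
1-(1-t)\delta\gamma=\frac\varphi t\le\frac{\gamma^2}{z^2}\le\frac{1-\varphi}{1-t}=1+t\delta\gamma. \tag{12}
$$

Subtract $1$ and multiply by $z^2/(\gamma+z)$ to get

$$
\gamma-z\in\delta z\,\frac{\gamma z}{\gamma+z}\,[\,t-1,\ t\,].
$$

The fraction is at most $z$, which proves the first claim. It is also at most $\gamma$, so $1-z/\gamma\in\delta z\,[t-1,t]$, which is the second. ∎

The change of variable in the next proof is that of Refs. [6, 7]. Absorbing an error into a shift of the normal tail is a standard device, used for example in Ref. [16].

**Lemma 7.** *For $0<\varphi\le t$,*

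$$
e^{-\epsilon}Q(z)\le P_{\mathrm X}\le Q(z)+\delta f(z). \tag{13}
$$

*If $P_{\mathrm X}=Q(x)$ with $x\ge0$, then $|x-z|\le\delta$.*

*Proof.* As $\varphi$ decreases from $t$ to $0$, $z$ increases from $0$ to $\infty$ and $P_{\mathrm X}$ tends to $0$. For $\varphi<t$, Eqs. 1, 4 and 6 give

$$
-\frac{d\varphi}{dz}=\frac{z\varphi(1-\varphi)}{n(t-\varphi)},\qquad b(\varphi)=e^{-\epsilon}\delta f(z).
$$

By Eq. 5 and the identity $1-\varphi=(1-t)+(t-\varphi)$,

$$
-\frac{dP_{\mathrm X}}{dz}=e^{-\epsilon}\,t\delta z\,\frac{1-\varphi}{t-\varphi}\,f(z)=e^{-\epsilon}\left(\frac z\gamma+t\delta z\right)f(z).
$$

By Lem. 6 this lies between $e^{-\epsilon}f(z)$ and $(1+\delta z)f(z)$. Integrating from $z$ to $\infty$ proves Eq. 13, because $\int_z^\infty sf(s)\,ds=f(z)$.

Now let $P_{\mathrm X}=Q(x)$ with $x\ge0$. For $s\ge0$ we have $f(s+\delta)\le e^{-\delta^2/2}f(s)\le e^{-\epsilon}f(s)$. Hence $Q(z+\delta)\le e^{-\epsilon}Q(z)\le Q(x)$, so $x\le z+\delta$.

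The inequality $x\ge z-\delta$ is immediate if $z\le\delta$. Otherwise $f$ decreases on $[z-\delta,z]$, so $Q(x)\le Q(z)+\delta f(z)\le Q(z-\delta)$. ∎

### C. Relation to the Earlier Statements

This subsection is not used in the proofs above.

*The remainder for the PBR test.* Fix $t$. For $\alpha\ge\log n$, the remainder in Eq. 10 is already $O(\alpha/\sqrt n)$. For $1\le\alpha<\log n$, the PBR endpoint has $z^2=O(\log n)$, so $\delta z\to0$. Insert

$$
\frac{t(1-t)}{u(1-u)}=1+\frac{(1-2t)(t-u)}{t(1-t)}+O\big((t-u)^2\big)
$$

into Eq. 1 to obtain $z^2=\gamma^2\big(1+\tfrac23(1-2t)\delta\gamma+O(\delta^2\gamma^2)\big)$. With Lem. 6, this yields

$$
\gamma=z+\tfrac13(2t-1)\delta z^2+O(\delta^2z^3),\qquad z=\sqrt{2\alpha+L}+O(1/n).
$$

If $t=1/2$, then $\gamma-\sqrt{2\alpha+L}=O((\log n)^{3/2}/n)$, which is $O(\alpha/\sqrt n)$. If $t\ne1/2$ and $\alpha$ is fixed, the difference has exact order $\log n/\sqrt n$. The logarithm in the remainder of Eq. 10 is therefore necessary.

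*The explicit intervals.* Put $r=\delta\sqrt\alpha$ and assume $\alpha\le nt^2(1-t)^2/8$. Thm. 12 of Ref. [1] asserts that $|2\alpha/\gamma^2-1|\le5r/2$ at the Chernoff-Hoeffding endpoint. Thm. 13 is the same assertion for the PBR endpoint, with $\alpha+\Delta$ replacing $\alpha$ throughout. Thm. 14 concerns the exact endpoint for $\alpha>\log2$, and it is implied by

$$
|\gamma/z-1|\le\frac{2r}{\sqrt5},\qquad |q(z)-\alpha|\le\delta\left(\sqrt{\pi/6}+8\sqrt{\alpha/15}\right). \tag{14}
$$

The exact endpoint lies below $t$ also for $\log2<\alpha<1$. Indeed, a binomial distribution with an integer mean has that mean as a median [17], so $P_{\mathrm X}(t|t)\ge1/2$.

At each of these endpoints $\delta z\le\sqrt2\,r\le1/4$, so $\gamma\le5z/4$ by Lem. 6. Eq. 12 then gives

$$
1-\delta z\le\gamma^2/z^2\le1+\tfrac54\delta z,
$$

where the left inequality needs checking only for $\gamma\le z$. It follows that

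$$
|z^2/\gamma^2-1|\le\tfrac43\delta z\le\tfrac52r,\qquad |\gamma/z-1|\le\tfrac58\delta z\le\tfrac{2}{\sqrt5}\,r.
$$

This proves Thms. 12 and 13 of Ref. [1] and the first half of Eq. 14.

For the second half, integrating $-(f(s)/(1+s))'\le f(s)$ over $[z,\infty)$ gives $f(z)\le(1+z)Q(z)$. Eq. 13 and $\epsilon\le\delta$ then give $|q(z)-\alpha|\le\delta(1+\sqrt{2\alpha})$. For $\alpha>\log2$, this is smaller than the bound in Eq. 14.

## References

1. P. Wills, E. Knill, K. Coakley and Y. Zhang. Performance of test supermartingale confidence intervals for the success probability of Bernoulli trials. arXiv:1709.04078 (2017); *J. Res. NIST* 125 (2020), doi:10.6028/jres.125.003. Numbering and corrections refer to the arXiv text.
2. J. Ville. *Étude critique de la notion de collectif.* Gauthier-Villars, 1939.
3. G. Shafer, A. Shen, N. Vereshchagin and V. Vovk. Test martingales, Bayes factors and $p$-values. *Statist. Sci.* 26, 84–101 (2011).
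4. Y. Zhang, S. Glancy and E. Knill. Asymptotically optimal data analysis for rejecting local realism. *Phys. Rev. A* 84, 062118 (2011).
5. B. D. McKay. On Littlewood's estimate for the binomial distribution. *Adv. Appl. Probab.* 21, 475–478 (1989).
6. D. Alfers and H. Dinges. A normal approximation for beta and gamma tail probabilities. *Z. Wahrsch. Verw. Gebiete* 65, 399–420 (1984).
7. A. M. Zubkov and A. A. Serov. A complete proof of universal inequalities for the distribution function of the binomial law. *Theory Probab. Appl.* 57, 539–544 (2013); arXiv:1207.3838.
8. M. Thulin. The cost of using exact confidence intervals for a binomial proportion. *Electron. J. Stat.* 8, 817–840 (2014); arXiv:1303.1288.
9. M. Short. On binomial quantile and proportion bounds: with applications in engineering and informatics. *Comm. Statist. Theory Methods* 52 (2023).
10. R. D. Gordon. Values of Mills' ratio of area to bounding ordinate and of the normal probability integral for large values of the argument. *Ann. Math. Statist.* 12, 364–366 (1941).
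11. H. Robbins. A remark on Stirling's formula. *Amer. Math. Monthly* 62, 26–29 (1955).
12. W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58, 13–30 (1963).
13. R. R. Bahadur. Some approximations to the binomial distribution function. *Ann. Math. Statist.* 31, 43–54 (1960).
14. H. Zhu, Z. Li and M. Hayashi. Nearly tight universal bounds for the binomial tail probabilities. arXiv:2211.01688.
15. A. Henzi and L. Dümbgen. Various new inequalities for beta distributions. arXiv:2202.06718.
16. A. Carter and D. Pollard. Tusnády's inequality revisited. *Ann. Statist.* 32, 2731–2741 (2004).
17. R. Kaas and J. M. Buhrman. Mean, median and mode in binomial distributions. *Statist. Neerlandica* 34, 13–18 (1980).
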